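\documentclass{amsart}
\usepackage{amssymb}
\usepackage{algorithm,algpseudocode}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\CC}{\mathbb C}
\newcommand{\RR}{\mathbb R}
\newcommand{\ii}{\mathfrak i}
\newcommand{\eps}{\varepsilon}
\newcommand{\cH}{\mathcal H}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cU}{\mathcal U}
\DeclareMathOperator{\Spec}{Spec}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[Eigenvectors near a subspace without a gap]{Detecting eigenvectors near a subspace without a spectral gap}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $\cL$ be self-adjoint with compact resolvent, and let $Q$ be the orthogonal projector onto a closed subspace $W$. Eigenvectors of $\cL$ near $W$ can be sought through the eigenvalues of $\cL+\ii sQ$ whose imaginary part is close to $s$. Darrow and Ovall gave a quantitative guarantee for this method when $s$ is less than half the spectral gap $d$ at an eigenvalue $\lambda$, in terms of the largest distance $D$ from $W$ of a unit eigenvector for $\lambda$.

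We prove a guarantee that needs no gap and involves only the eigenvector being sought. If a unit eigenvector has distance $\delta$ from $W$, if $\cL$ has $N$ eigenvalues within $s$ of $\lambda$, and if $16N\delta^2<1$, then $\cL+\ii sQ$ has an eigenvalue within $Ns\delta^2/(1-16N\delta^2)$ of $\lambda+\ii s$. The leading term is optimal, and the eigenvector is recovered approximately as well. We also extend the bound in terms of $D$ to the range $sD\le d/2$, with the best possible radius when $D^2\le1/6$. Finally, for $s<d$ and an eigenvalue of multiplicity $m$, we show that replacing $D$ by $\delta$ costs a factor of order $m^{(2/\pi)\arctan(s/d)}$ in the worst case.
\end{abstract}

\maketitle

\section{Introduction}\label{Introduction}

Spatial localization, approximate symmetry and concentration in a band of momenta all say that an eigenvector is close to a known subspace. Such eigenvectors often occur among many others with nearly the same eigenvalue, as happens in a potential with several similar wells. Darrow and Ovall~\cite{DO24} posed the search for them as the following task.
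\begin{equation}\tag{T}\label{Task}
\parbox{\dimexpr\linewidth-4em}{For a self-adjoint $\cL$ with compact resolvent and a closed subspace $W$, decide which eigenpairs $(\lambda,\psi)$ with $\lambda\in[a,b]$ satisfy $\delta(\psi):=\dist(\psi,W)/\|\psi\|\le\delta^*$.}
\end{equation}
Their method, which generalizes that of Ovall and Reid~\cite{OR23}, computes the eigenvalues of $\cL(s)=\cL+\ii sQ$ near $[a,b]+\ii s$. Here $s>0$ and $Q$ is the orthogonal projector onto $W$. The guarantee that nothing is missed is their encoding theorem~\cite[Theorem 2.5]{DO24}. Let $d$ be the distance from $\lambda$ to the rest of $\Spec(\cL)$, and let $D$ be the \emph{largest} value of $\delta$ on the eigenspace of $\lambda$. Then
\begin{equation}\label{DOBound}
\dist(\lambda+\ii s,\Spec(\cL(s)))\le\frac{sD^2}{1-2s/d}\qquad\text{if } s<d/2~.
\end{equation}
A single nearby eigenvalue therefore forces $s$ to be tiny. Moreover, a single eigenvector for $\lambda$ that is far from $W$ hides the fact that another may be very close. Their Theorem 2.4 treats individual eigenvectors, but only for $s$ below an unspecified threshold.

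Several other results bear on this question. Hinchcliffe and Strauss~\cite{HS16} give spectral enclosures for operators of this form. They prove quadratic convergence of the eigenvalues when the whole spectral subspace of an interval approaches $W$, with constants that depend on the separation of the spectrum. In dimension $n$, the resolvent estimate of Davies and Simon~\cite[Theorem 6.3]{DS06} bounds the left side of~\eqref{DOBound} by $\cot(\pi/4n)\,s\,\delta(\psi)$. This needs no gap, but it is only linear in $\delta$ and says nothing in infinite dimensions. Arguments that pass from quasimodes to resonances~\cite{TZ98,Ste05} give related asymptotic statements for semiclassical operators, and Colbrook and Marletta~\cite{CM26} rule out the loss of spectrum under truncation with dissipative barriers. Finally, Theorem 2.2 of the 2021 preprint of~\cite{OR23} states the bound $s\,\delta(\psi)$ for all $s$. Its proof treats $\cL(s)$ as normal, which requires $Q$ to commute with $\cL$; the result is quoted in~\cite{DO24} only for small $s$. We will see that this bound is false for general $\cL$ and $W$.

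In the present work, we show that the number of nearby eigenvalues can take the place of the gap. Let $(\lambda,\psi)$ be any eigenpair, let $\delta=\delta(\psi)$, and let $N$ count the eigenvalues of $\cL$ in $(\lambda-s,\lambda+s)$ with multiplicity. A special case of our main result, Theorem~\ref{MainTheorem}, is that for every $s>0$,
\begin{equation}\label{IntroBound}
\dist(\lambda+\ii s,\Spec(\cL(s)))\le\frac{Ns\,\delta^2}{1-16N\delta^2}\qquad\text{if } 16N\delta^2<1~.
\end{equation}
Nothing is assumed about the other eigenvectors, or about the spectrum outside this interval. The theorem also bounds the distance from $\psi$ to the generalized eigenvectors of $\cL(s)$ with eigenvalues near $\lambda+\ii s$. Its leading term is optimal for every $N$.

Two further theorems describe what a gap adds. Theorem~\ref{GapTheorem} improves~\eqref{DOBound} throughout its range and extends that range to $sD\le d/2$. There it gives the optimal radius if $D^2\le1/6$, and the constant $1/2$ cannot be raised to $3$. Theorem~\ref{MultiplicityTheorem} shows that, for $s<d$ and $\lambda$ of multiplicity $m$,
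\[
\dist(\lambda+\ii s,\Spec(\cL(s)))\le C\,m^{\alpha}s\,\delta^2\quad,\quad\alpha=\tfrac2\pi\arctan(s/d)~,
\]
with an absolute constant $C$. The exponent is optimal for each value of $s/d$.

The proofs use the positivity of the imaginary part of a resolvent in a Schur basis, as in~\cite{DS06}. The main additional step is Proposition~\ref{Compression}, which reduces the problem to dimension at most $3N+1$. It cuts a vector along a chain of invariant subspaces, a device familiar from the theory of Volterra operators~\cite{GK70}; compare also~\cite[Proposition 4.1]{DS06}.

Section~\ref{Theory} contains the three theorems, and Section~\ref{Algorithm} derives an algorithm template for~\eqref{Task} from the first. The examples in Section~\ref{Examples} prove the optimality statements.

\section{Theoretical Results}\label{Theory}

Let $\cH$ be a complex Hilbert space, possibly of finite dimension, with inner product linear in the first argument. Let $\cL$, $W$, $Q$ and $s>0$ be as above, and put $R=I-Q$, so that $\delta(v)=\|Rv\|/\|v\|$. Eigenvalues are counted with algebraic multiplicity. We use the standard continuity properties of spectra and Riesz projectors~\cite[Chapter IV, Section 3]{Kat95}. For a bounded operator $T$ we write $\Re T=(T+T^*)/2$ and $\Im T=(T-T^*)/2\ii$, and $T_X$ denotes its compression to a closed subspace $X$.

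Fix $\lambda\in\Spec(\cL)$, with eigenspace $E$ of dimension $m$. Let $N(\lambda,r)$ be the number of eigenvalues of $\cL$ in $(\lambda-r,\lambda+r)$. Our search regions are the closed disks
\[
\cD(\lambda,\rho)=\{\mu\in\CC:\ |\lambda+\ii s-\mu|^2\le\rho\,(s-\Im\mu)\}~,
\]
which have the segment from $\lambda+\ii(s-\rho)$ to $\lambda+\ii s$ as a diameter. In particular, every point of $\cD(\lambda,\rho)$ is within $\rho$ of $\lambda+\ii s$. Let $V(\lambda,\rho)$ be the sum of the generalized eigenspaces of $\cL(s)$ for its eigenvalues in $\cD(\lambda,\rho)$.

It is convenient to work with
\[
H=\lambda-\cL\quad,\quad A=\lambda+\ii s-\cL(s)=H+\ii sR~.
\]
The map $z=\lambda+\ii s-\mu$ takes $\Spec(\cL(s))$ to $\Spec(A)$, and it takes $\cD(\lambda,\rho)$ to $\Delta_\rho=\{z:|z|^2\le\rho\,\Im z\}$.

Since $\Im\ip{Au}{u}=s\|Ru\|^2$, the null space of $A$ is $Z=E\cap W$. This subspace reduces $H$ and $R$, and it lies in every $V(\lambda,\rho)$. Restriction to $Z^\perp$ removes $\dim Z$ copies of the eigenvalue $0$ from $H$ and from $A$, and leaves their other eigenvalues unchanged. Replacing $\psi\in E$ by its component in $Z^\perp$ changes neither $\|R\psi\|$ nor $\dist(\psi,V(\lambda,\rho))$. \emph{In the proofs we may therefore assume that $Z=\{0\}$}, provided that we bound this distance in terms of $\|R\psi\|$. Then $T=-A^{-1}$ exists and is compact.

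\begin{proposition}\label{Inverse}
Assume that $Z=\{0\}$, let $T=-A^{-1}$, and let $r,\rho>0$.
\begin{enumerate}
\item[(a)] If $u=Tv$, then $\ip{Tv}{v}=-\ip{Hu}{u}+\ii s\|Ru\|^2$. In particular, $\Im T\ge0$.
\item[(b)] For $\psi\in E$ and $v\in\cH$, we have $|\ip{v}{\psi}|^2\le s\|R\psi\|^2\,\Im\ip{Tv}{v}$.
\item[(c)] On a closed subspace of codimension at most $N(\lambda,r)$, we have $\|Tv\|\le(1/r+s/r^2)\|v\|$.
\item[(d)] The compression of $T$ to $V(\lambda,\rho)^\perp$ has its spectrum in $\{\Im t<1/\rho\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
We have $v=-Hu-\ii sRu$, which gives (a). Since $H\psi=0$, it also gives $\ip{v}{\psi}=-\ii s\ip{Ru}{R\psi}$, and (b) follows from (a) and the Cauchy--Schwarz inequality.

For (c), let $F$ be the spectral subspace of $H$ for $(-r,r)$. Let $G$ be the inverse of $H$ on $F^\perp$, extended by zero on $F$, so that $G=G^*$ and $\|G\|\le1/r$. The condition $u=Tv\perp F$ defines a closed subspace of vectors $v$ of codimension at most $\dim F=N(\lambda,r)$. For such $v$,
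\[
u=GHu=-Gv-\ii s\,GRu~.
\]
Pairing with $Ru$ and taking real parts gives $\|Ru\|^2=-\Re\ip{Gv}{Ru}$, so $\|Ru\|\le\|v\|/r$. Substituting this back proves (c).

For $z\ne0$, we have $z\in\Delta_\rho$ exactly when $\Im(-1/z)\ge1/\rho$. Hence $V=V(\lambda,\rho)$ is the Riesz subspace of $T$ for its finitely many eigenvalues with $\Im t\ge1/\rho$. Let $V'$ be the complementary Riesz subspace. The orthogonal projector onto $V^\perp$ maps $V'$ isomorphically onto $V^\perp$. Because $TV\subset V$, it intertwines $T|_{V'}$ with $T_{V^\perp}$. This proves (d).
\end{proof}

In dimension $n$, parts (a) and (d) bound the quadratic form of $\Im T$ on $V^\perp$ by its trace, which is at most $n/\rho$. The next proposition uses part (c) to replace $n$ by the local count.

\begin{proposition}\label{Compression}
Let $T$ be a compact operator on a Hilbert space with $\Im T\ge0$, and let $\beta,\eps>0$. Suppose that $\Spec(T)\subset\{\Im t<\beta\}$, and that $\|Tv\|\le\eps\|v\|$ on a closed subspace of codimension at most $N$. Then every unit vector $x$ lies in a subspace $X$ with $\dim X\le3N+1$ such that $\Spec(T_X)\subset\{\Im t\le\beta+2\eps\}$ and
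\begin{equation}\label{TraceBound}
\Im\ip{Tx}{x}\le\tr\Im T_X\le N\beta+(6N+2)\,\eps~.
\end{equation}
\end{proposition}

\begin{proof}
Choose finite-rank orthogonal projectors $P_n$ with $P_nx=x$ and $P_nTP_n\to T$ in norm. For large $n$, the spectrum of $P_nTP_n$ lies in $\{\Im t<\beta\}$, by upper semicontinuity. The other hypotheses pass to all compressions. We may thus assume that the space is finite-dimensional.

Take an orthonormal basis $(e_j)$ in which $T$ is upper triangular, and write $x=\sum_jx_je_j$. Discard the indices with $x_j=0$. For a nonempty set $J$ of remaining indices, put
\[
x_J=\sum_{j\in J}x_je_j\quad,\quad b(J)=\frac{\Im\ip{Tx_J}{x_J}}{\|x_J\|^2}~.
\]
The diagonal entries of $T$ are eigenvalues, so $b(\{j\})<\beta$. For $j\notin J$, the compression of $\Im T$ to the span of $x_J$ and $e_j$ is positive semidefinite, so its Rayleigh quotients do not exceed its trace. Therefore
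\[
b(J\cup\{j\})\le b(J)+b(\{j\})\le b(J)+\beta~.
\]
Now run through the indices in increasing order, collecting them into a block, and close the block as soon as $b\ge2\eps$. This produces closed blocks $J_1,\dots,J_k$, where $k\ge0$, with
\begin{equation}\label{Blocks}
2\eps\le b_l:=b(J_l)\le\beta+2\eps~,
\end{equation}
and possibly one last block with $b<2\eps$. Let $X$ be the span of the vectors $x_J$ over all blocks. Then $x\in X$. The normalized vectors $x_J$ form an orthonormal basis of $X$, in which $T_X$ is upper triangular with diagonal entries of imaginary part $b(J)$. This proves the claim about $\Spec(T_X)$, and shows that $\tr\Im T_X\le\sum_lb_l+2\eps$.

If $k=0$ we are done. Otherwise, let $S$ be the compression of $T$ to the span of $x_{J_1},\dots,x_{J_k}$. Its eigenvalues $t_l$ satisfy $\Im t_l=b_l$. Consider the Cayley transform $U=(S-\ii\eps)(S+\ii\eps)^{-1}$. For $w=(S+\ii\eps)v$ we have
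\[
\|w\|^2-\|Uw\|^2=4\eps\,\Im\ip{Sv}{v}\ge0\quad,\quad\Re\ip{Uw}{w}=\|Sv\|^2-\eps^2\|v\|^2~.
\]
Thus $\Re U\le I$, and the form of $\Re U$ is nonpositive on a subspace of codimension at most $N$. It follows that $\Re U$ has at most $N$ positive eigenvalues, and that
\begin{equation}\label{CayleyTrace}
N\ge\Re\tr U=\sum_{l=1}^k\Big(1-\frac{2\eps(b_l+\eps)}{|t_l+\ii\eps|^2}\Big)\ge\sum_{l=1}^k\frac{b_l-\eps}{b_l+\eps}~.
\end{equation}
By~\eqref{Blocks}, each term of the last sum is at least $1/3$. So $k\le3N$ and $\dim X\le3N+1$. Again by~\eqref{Blocks},
\[
b_l=\frac{b_l-\eps}{b_l+\eps}\Big(b_l+2\eps+\frac{2\eps^2}{b_l-\eps}\Big)\le\frac{b_l-\eps}{b_l+\eps}\,(\beta+6\eps)~.
\]
Summing and using~\eqref{CayleyTrace} gives $\sum_lb_l\le N(\beta+6\eps)$, which proves the second inequality in~\eqref{TraceBound}. The first holds because $x\in X$ and $\Im T_X\ge0$.
\end{proof}

We can now prove the main result. The radius $r$ of the counting window is free, and the choice $r=s$ gives~\eqref{IntroBound}.

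\begin{theorem}\label{MainTheorem}
Let $(\lambda,\psi)$ be an eigenpair of $\cL$ with $\|\psi\|=1$, and let $\delta=\delta(\psi)$. For any $s,r>0$, put $N=N(\lambda,r)$ and $\eps=1/r+s/r^2$. Then, for every $\rho>0$,
\begin{equation}\label{MainVector}
\dist(\psi,V(\lambda,\rho))^2\le s\,\delta^2\Big(\frac N\rho+(6N+2)\,\eps\Big)~.
\end{equation}
If $8Ns\,\delta^2\eps<1$, then $\cL(s)$ has an eigenvalue in $\cD(\lambda,\rho_1)$, and so
\begin{equation}\label{MainValue}
\dist(\lambda+\ii s,\Spec(\cL(s)))\le\rho_1:=\frac{Ns\,\delta^2}{1-8Ns\,\delta^2\eps}~.
\end{equation}
\end{theorem}

\begin{proof}
Let $V=V(\lambda,\rho)$. We may assume that $\psi\notin V$. Let $x$ be the normalized orthogonal projection of $\psi$ onto $V^\perp$. By Proposition~\ref{Inverse}(b),
\begin{equation}\label{DistanceForm}
\dist(\psi,V)^2=|\ip{x}{\psi}|^2\le s\|R\psi\|^2\,\Im\ip{Tx}{x}~.
\end{equation}
By the other parts of that proposition, $T_{V^\perp}$ satisfies the hypotheses of Proposition~\ref{Compression} with $\beta=1/\rho$. Then~\eqref{TraceBound} gives~\eqref{MainVector}.

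Since $6N+2\le8N$, the right side of~\eqref{MainVector} is less than $1$ for every $\rho>\rho_1$. For such $\rho$ we must have $V\ne\{0\}$, so $\cD(\lambda,\rho)$ meets $\Spec(\cL(s))$. These compact disks decrease to $\cD(\lambda,\rho_1)$ as $\rho\downarrow\rho_1$, and the spectrum is closed.
\end{proof}

We turn to the setting of~\eqref{DOBound}. From now on, assume that $\cL$ has an eigenvalue other than $\lambda$, and let
\[
d=\dist(\lambda,\Spec(\cL)\setminus\{\lambda\})\quad,\quad D=\max\{\delta(\psi):\psi\in E\setminus\{0\}\}~.
\]
We need some identities that are essentially contained in~\cite[Theorem 2.6]{DO24}. For $t>0$, let $\phi$ be a unit eigenvector of $A_t=H+\ii tR$ with eigenvalue $z$, and let $y=\Im z$. From $H\phi=zQ\phi+(z-\ii t)R\phi$ we obtain
\begin{equation}\label{Identities}
y=t\|R\phi\|^2\quad,\quad\|(H-z)\phi\|^2=ty\quad,\quad\|H\phi\|^2=|z|^2+y\,(t-2y)~.
\end{equation}
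The second identity gives $\dist(z,\Spec(H))^2\le ty$, that is,
\begin{equation}\label{Enclosure}
\Spec(A_t)\subset\bigcup_{h\in\Spec(H)}(h+\Delta_t)~.
\end{equation}
Suppose that $t<d$. Then $\Delta_t$ is disjoint from the other disks in~\eqref{Enclosure}, and the same is true for all smaller $t$. By continuity from $t=0$, it contains exactly $m$ eigenvalues of $A_t$. This much is also a consequence of~\cite[Theorem 3.3, Remark 3.4]{HS16}. Taking $D$ into account allows much larger values of $s$.

\begin{theorem}\label{GapTheorem}
For $\rho>0$, let $\Phi(\rho)=\rho(s-\rho)$ if $\rho\le s/3$, and $\Phi(\rho)=(s+\rho)^2/8$ otherwise. If
\begin{equation}\label{GapCondition}
\frac{sD^2}{\rho}+\frac{\Phi(\rho)}{d^2}\le1~,
\end{equation}
then $\cD(\lambda,\rho)$ contains at least $m$ eigenvalues of $\cL(s)$, and exactly $m$ if the inequality is strict. In particular, if $sD\le d/2$, then at least $m$ eigenvalues lie in $\cD(\lambda,\rho_0)$, where
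\begin{equation}\label{GapRadius}
\rho_0=\frac{2sD^2}{1+\sqrt{1-4s^2D^2/d^2}}\le2sD^2~.
\end{equation}
\end{theorem}

\begin{proof}
Let $0<t\le s$, and suppose that $A_t$ has an eigenvalue $z$ on the boundary of $\Delta_\rho$, with unit eigenvector $\phi$. Since $Z=\{0\}$, we have $z\ne0$. Hence $|z|^2=\rho y$ with $0<y\le\rho$. Let $P$ be the orthogonal projector onto $E$. Then $zP\phi=\ii tPR\phi$ and $\|PR\|\le D$, so~\eqref{Identities} gives
\[
\|P\phi\|^2\le\frac{tD^2y}{|z|^2}=\frac{tD^2}{\rho}\quad,\quad
\|(I-P)\phi\|^2\le\frac{\|H\phi\|^2}{d^2}=\frac{y\,(t+\rho-2y)}{d^2}~.
\]
The left sides add up to $1$. The sum of the right sides is strictly increasing in $t$, and $\Phi(\rho)=\max_{0\le y\le\rho}y(s+\rho-2y)$. This contradicts~\eqref{GapCondition} if $t<s$. It does so for $t=s$ as well if~\eqref{GapCondition} is strict.

The number of eigenvalues of $A_t$ in $\Delta_\rho$ is therefore constant for $0<t<s$, and up to $t=s$ in the strict case. For small $t$, the disk $\Delta_\rho$ contains $\Delta_t$ and misses the other disks in~\eqref{Enclosure}, so this number is $m$. As $\Delta_\rho$ is compact, continuity leaves at least $m$ eigenvalues in it at $t=s$.

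The last assertion is clear if $D=0$. Otherwise $\rho_0$ solves $sD^2/\rho+s\rho/d^2=1$ and lies in $(0,2s]$. On that interval $\Phi(\rho)\le s\rho$, so $\rho_0$ satisfies~\eqref{GapCondition}.
\end{proof}

\begin{remark}
Suppose that $\kappa=2s/d<1$. Then $\frac12(1+\sqrt{1-\kappa^2D^2})\ge1-\frac12\kappa^2D^2>1-\kappa$, so $\rho_0$ is smaller than the bound~\eqref{DOBound} whenever $D>0$. For $D\le1/2$, the estimate $\dist(\lambda+\ii s,\Spec(\cL(s)))\le sD$ now holds for $s\le d/(2D)$. In~\cite{DO24} it is proved for $s\le(1-D)d/2$.
\end{remark}

Taking $r=d$ in Theorem~\ref{MainTheorem} replaces $D^2$ by $m\,\delta(\psi)^2$ to leading order. For a fixed ratio $s/d$, the factor $m$ can be reduced to a fractional power. We will use the theorem of Crouzeix and Palencia~\cite{CP17}: if $g$ is holomorphic near the numerical range of a matrix $K$, then $\|g(K)\|$ is at most $1+\sqrt2$ times the maximum of $|g|$ on that set. The use of a Blaschke product below adapts the argument of~\cite[Theorem 6.1]{DS06}, which is related there to work of Nikolski.

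\begin{theorem}\label{MultiplicityTheorem}
Let $\psi\in E$ be a unit vector, and let $\delta=\delta(\psi)$. Put $\sigma=s/d$, $\alpha=\frac2\pi\arctan\sigma$ and $C=1000(1+\sigma)^3$. Then
\begin{equation}\label{MultVector}
\dist(\psi,V(\lambda,\rho))^2\le\frac{C\,m^\alpha s\,\delta^2}{\rho}\qquad\text{for } 0<\rho\le s~.
\end{equation}
If $s<d$, or if $Cm^\alpha\delta^2<1$, it follows that
\begin{equation}\label{MultValue}
\dist(\lambda+\ii s,\Spec(\cL(s)))\le C\,m^\alpha s\,\delta^2~.
\end{equation}
\end{theorem}

\begin{proof}
Let $V$ and $x$ be as in the proof of Theorem~\ref{MainTheorem}. Apply Proposition~\ref{Compression} to $T_{V^\perp}$ with $N=m$, $\beta=1/\rho$ and $\eps=(\sigma+\sigma^2)/s$, which corresponds to $r=d$. We obtain a subspace $X\ni x$ of dimension $n\le4m$. Put $K=I-\ii sT_X$. By~\eqref{DistanceForm},
\[
\dist(\psi,V)^2\le\|R\psi\|^2\,\Re\ip{Kx}{x}\le\|R\psi\|^2\,\|K\|~,
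\]
so it suffices to show that $\|K\|\le Cm^\alpha s/\rho$.

We first locate the numerical range of $K$. For a unit vector $v\in X$, let $u=Tv$ and $c=s\|Ru\|$. Then $\|Hu\|\le1+c$. Also $|\ip{Hu}{u}|\le\|Hu\|^2/d$, since $|h|\le h^2/d$ on $\Spec(H)$. By Proposition~\ref{Inverse}(a), the point $\zeta=\ip{Kv}{v}$ satisfies $\Re\zeta=1+c^2$ and $|\Im\zeta|\le\sigma(1+c)^2$. Hence
\begin{equation}\label{NumRange}
\Re\zeta\ge1\quad,\quad|\Im\zeta|\le\sigma\big(\Re\zeta+2\sqrt{\Re\zeta}\big)\quad,\quad|\Im\zeta|\le2\sigma\,\Re\zeta~.
\end{equation}
Write $\sqrt\zeta=p+\ii q$ with $p>0$. Let $\gamma=\tan(\pi\alpha/4)$, so that $\sigma=2\gamma/(1-\gamma^2)$. The middle inequality gives $2p|q|\le\sigma(p^2-q^2+2p)$, which rearranges to
\[
(|q|-\gamma p)(p+\gamma|q|)\le2\gamma p~.
\]
Thus $|q|\le\gamma(p+2)$, and $|\arg(\sqrt\zeta+3)|<\pi\alpha/4$. Consequently the function $w(\zeta)=(\sqrt\zeta+3)^{2/\alpha}$, which is holomorphic for $\Re\zeta>0$, satisfies
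\[
\Re w(\zeta)>0\quad,\quad|\zeta|\le|w(\zeta)|^\alpha
\]
on the numerical range of $K$.

Let $\zeta_1,\dots,\zeta_n$ be the eigenvalues of $K$. Proposition~\ref{Compression} and the assumption $\rho\le s$ give
\[
\Re\zeta_j\le1+s/\rho+2\sigma+2\sigma^2\le2(1+\sigma)^2s/\rho~.
\]
By the last inequality in~\eqref{NumRange}, $|\zeta_j|\le4(1+\sigma)^3s/\rho$. So the numbers $w_j=w(\zeta_j)$ and $M=\max_j|w_j|$ satisfy $M^\alpha\le25(1+\sigma)^3s/\rho$. Define
\[
B(w)=\prod_{j=1}^n\frac{w-w_j}{w+\overline{w_j}}\quad,\quad g(\zeta)=\zeta\,\big(1-B(w(\zeta))\big)~.
\]
The function $B(w(\zeta))$ is a holomorphic multiple of the characteristic polynomial of $K$, so $g(K)=K$. For $\Re w>0$, each factor of $B$ has modulus at most $1$. If also $|w|\ge2M$, each factor differs from $1$ by at most $4M/|w|$. For all $\Re w>0$ we conclude that
\[
|1-B(w)|\le2\min\{1,\,2nM/|w|\}\le2\,(2nM/|w|)^\alpha~.
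\]
On the numerical range of $K$, therefore, $|g|\le2(2nM)^\alpha\le400(1+\sigma)^3m^\alpha s/\rho$. The Crouzeix--Palencia theorem gives the required bound on $\|K\|$, and~\eqref{MultVector} follows.

If $Cm^\alpha\delta^2<1$, then $V(\lambda,\rho)\ne\{0\}$ whenever $Cm^\alpha s\,\delta^2<\rho\le s$, which proves~\eqref{MultValue}. If $Cm^\alpha\delta^2\ge1$ and $s<d$, then~\eqref{MultValue} holds because $\Delta_s$ contains an eigenvalue of $A$, as noted after~\eqref{Enclosure}.
\end{proof}

\section{Algorithm Template}\label{Algorithm}

Theorem~\ref{MainTheorem} gives a search region for~\eqref{Task} that requires only an upper bound on the local density of eigenvalues. Suppose that $N(\lambda,r)\le N$ for all $\lambda\in\Spec(\cL)\cap[a,b]$, and let $\eps=1/r+s/r^2$. Assume that some $\eta\in(0,1)$ satisfies $8Ns\eps(\delta^*)^2<\eta$, and set
\begin{equation}\label{Region}
\rho=\frac{Ns(\delta^*)^2}{\eta-8Ns\eps(\delta^*)^2}\quad,\quad\cU=\bigcup_{\lambda\in[a,b]}\cD(\lambda,\rho)~.
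\end{equation}
For $\mu\in\cU$, the set $I_\mu=\{\lambda\in[a,b]:\mu\in\cD(\lambda,\rho)\}$ is an interval of length at most $\rho$. Algorithm~\ref{Template} modifies the template of~\cite{DO24} accordingly.

\begin{algorithm}
\caption{Constrained eigenproblem with a local eigenvalue count}\label{Template}
\begin{algorithmic}[1]
\State find the eigenvalues $\mu$ of $\cL(s)$ in $\cU$, and the sum $V$ of their generalized eigenspaces
\If{there are none}
\State report that~\eqref{Task} has no solution, and exit
\EndIf
\State find the eigenspaces of $\cL$ for eigenvalues in $\bigcup_\mu I_\mu$, using $V$ for initial guesses
\State in each eigenspace, accept the $\psi\ne0$ with $\|R\psi\|\le\delta^*\|\psi\|$
\end{algorithmic}
\end{algorithm}

\begin{proposition}
Under the assumptions above, and with exact eigensolves, Algorithm~\ref{Template} accepts precisely the solutions of~\eqref{Task}. Every unit eigenvector that solves~\eqref{Task} is within $\sqrt\eta$ of $V$. If there are $k$ orthonormal such eigenvectors, then $\dim V\ge(1-\eta)k$.
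\end{proposition}

\begin{proof}
Let $(\lambda,\psi)$ be a solution with $\|\psi\|=1$. By~\eqref{MainVector} and~\eqref{Region}, we have $\dist(\psi,V(\lambda,\rho))^2\le\eta<1$. Hence some eigenvalue $\mu$ lies in $\cD(\lambda,\rho)$, which means that $\lambda\in I_\mu$. Also $V(\lambda,\rho)\subset V$. Finally, the orthogonal projector $P_V$ onto $V$ satisfies $\dim V\ge\sum_j\|P_V\psi_j\|^2\ge(1-\eta)k$ for orthonormal solutions $\psi_1,\dots,\psi_k$.
\end{proof}

For example, take $r=s$ and $\eta=1/2$, and suppose that $N(\delta^*)^2\le1/64$. Then $\rho\le4Ns(\delta^*)^2$. This is smaller than the search radius $s\delta^*$ of~\cite{DO24} once $4N\delta^*<1$.

\section{Examples and Optimality}\label{Examples}

Each example specifies a Hermitian matrix $H$ with a zero eigenvalue and an orthogonal projector $R$. We take $\cL=-H$, $\lambda=0$ and $W=\ker R$, so that $\dist(\lambda+\ii s,\Spec(\cL(s)))=\dist(0,\Spec(A))$.

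For a real symmetric matrix $G$, let $G^\triangle$ be the lower triangular matrix with the same diagonal as $G$ and with entries $2G_{jl}$ for $j>l$. Then $\ii(G^\triangle-G)$ is Hermitian, and
\begin{equation}\label{Triangular}
\big((G^\triangle-G)v\big)_j=\sum_{l<j}G_{jl}v_l-\sum_{l>j}G_{jl}v_l~.
\end{equation}

\subsection{The Leading Term.}
Let $R$ be the $n\times n$ matrix with all entries $1/n$. Up to scaling and transposition, $R^\triangle$ is the extremal matrix of~\cite{DS06}. Take $\omega=e^{2\ii\vartheta}$ with $\omega^n=-1$, and let $\psi=(\omega^j)_{j=1}^n$. Summing the geometric series in~\eqref{Triangular} gives
\[
\ii s(R^\triangle-R)\psi=\frac sn\cot\vartheta\;\psi\quad,\quad\delta^2=\delta(\psi)^2=\frac1{n^2\sin^2\vartheta}~.
\]
For $H=\ii s(R^\triangle-R)-\frac sn\cot\vartheta$, the matrix $A$ is triangular, and its only eigenvalue is $z=\frac sn(\ii-\cot\vartheta)$. This satisfies $|z|^2/\Im z=ns\,\delta^2$, so $V(\lambda,\rho)=\{0\}$ for all $\rho<ns\,\delta^2$. As $r\to\infty$ in Theorem~\ref{MainTheorem}, we have $N=n$ and $\eps\to0$. Hence the coefficient $N$ of $1/\rho$ in~\eqref{MainVector} cannot be decreased, for any $N$.

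For odd $n$ and $\omega=-1$, we get $\delta=1/n$ and $\dist(0,\Spec(A))=ns\,\delta^2$. Thus~\eqref{IntroBound} is asymptotically an equality as $n\to\infty$.

\subsection{An Eigenvector That Goes Undetected.}
Let $e_0,\dots,e_{n-1}$ be an orthonormal basis of $\RR^n$, where $n\ge5$, and put $e_n=-e_0$. Consider the $2n$ vectors $g_j^\pm=(e_j\pm e_{j-1})/2$, for $1\le j\le n$, in the order
\[
g_1^-,\ g_n^+,\ g_2^-,\ g_1^+,\ \dots,\ g_n^-,\ g_{n-1}^+~.
\]
Their outer products sum to the identity, so their Gram matrix $R$ is an orthogonal projector. Its diagonal entries are $1/2$. For $H=\ii s(R^\triangle-R)$, we have $A=\ii sR^\triangle$, so $\Spec(A)=\{\ii s/2\}$.

Let $\psi$ equal $1$ at the positions of the $g_j^-$, and $0$ elsewhere. By~\eqref{Triangular}, the entry of $H\psi$ at the position of a vector $g$ is $\ii s\ip{g}{f}$, where $f$ is the sum of the $g_l^-$ before $g$ minus the sum of those after it. These sums telescope. For $g=g_j^-$ we get $f=g_j^+$, and for the vector directly after $g_j^-$ we get $f=e_j$. In both cases $f\perp g$, so $H\psi=0$. Moreover $\|R\psi\|=\|\sum_jg_j^-\|=1$, so $\delta(\psi)^2=1/n$.

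Thus $\cL$ has an eigenvector with $\delta=n^{-1/2}$, while every eigenvalue of $\cL(s)$ has imaginary part $s/2$. A search within $s\delta$ of $\RR+\ii s$ finds nothing. The true distance is $s/2=Ns\,\delta^2/4$, where $N=2n$ is the dimension. So linear growth in $N$ persists until $N\delta^2$ is of order one.

\subsection{The Optimal Radius.}
Suppose that $0<D^2\le1/6$ and $sD\le d/2$. Let $H=\diag(0,d,-d)$ and $R=gg^T$, where $g=(D,\tau,\tau)^T$ and $2\tau^2=1-D^2$. The eigenvalues of $A$ are the numbers $\ii y$ with
\[
p(y):=y^3-sy^2+d^2y-sD^2d^2=0~.
\]
For $\rho\le s/3$, condition~\eqref{GapCondition} says exactly that $p(\rho)\ge0$. It holds at $\rho_0\le2sD^2\le s/3$. Hence the smallest radius allowed by Theorem~\ref{GapTheorem} is the smallest positive root $\rho_*$ of $p$, and $\rho_*\le s/3$. If the other two roots are real, they are positive, and so at least $\rho_*$. If not, their real part is $(s-\rho_*)/2\ge\rho_*$. Therefore $\dist(0,\Spec(A))=\rho_*$, and the theorem is attained for all these values of $s$, $d$ and $D$.

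\subsection{The Range of $s$.}
We show that no bound of the form $CsD^2$, with an absolute constant $C$, holds for all $sD\le3d$. This is so even for simple eigenvalues.

Fix $k\ge3$, and let $u=(1,\dots,1)^T\in\RR^k$. Put $p_j=(-1)^j\sin(\pi j/k)$, and let $v$ be the unit vector with entries $v_j=c\,(p_j-p_{j-1})$, $c>0$. Then $v\perp u$. The matrix
\[
G=k\,uu^T+I-vv^T
\]
has kernel spanned by $v$, and its other eigenvalues are at least $1$. The vector $(uu^T)^\triangle v$ has entries $c\,(p_j+p_{j-1})$. The addition formulas for the sine show that its norm is $\tan(\pi/2k)<2/k$. The vector $(I-vv^T)^\triangle v$ has entries $v_j(1-v_j^2-2\sum_{l<j}v_l^2)$, so its norm is at most $1$. Hence $H_0=\ii(G^\triangle-G)$ satisfies $\|H_0v\|<3$. Also $H_0v\perp v$, since $G^\triangle-G$ is real and antisymmetric.

Write $G=BB^*$, where $B$ is a $k\times(k-1)$ matrix with singular values at least $1$. Then $H_0v=Bw$ for some $w$ with $\|w\|<3$. Let
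\[
H=\begin{pmatrix}H_0&\sqrt s\,B\\ \sqrt s\,B^*&0\end{pmatrix}\quad,\quad
R=\begin{pmatrix}0&0\\0&I\end{pmatrix}\quad,\quad
\psi=\begin{pmatrix}v\\-w/\sqrt s\end{pmatrix}~.
\]
We have $H\psi=0$. For large $s$, Weyl's inequality shows that this eigenvalue is simple, with $d\ge\sqrt s-\|H_0\|$. Since $sD^2\le\|w\|^2<9$, we have $sD\le3d$ for large $s$.

By elimination of the second block, an eigenvalue $z\neq\ii s$ of $A$ is an eigenvalue of $H_0-sG/(\ii s-z)$. As $s\to\infty$, this matrix tends to $\ii G^\triangle$, uniformly for $|z|\le k$. The eigenvalues $\ii(k+1-v_j^2)$ of the limit have modulus greater than $k$. So for large $s$,
\[
\dist(0,\Spec(A))>k>\tfrac k9\,sD^2~,
\]
and $k$ is arbitrary. Taking $r=d$, we also see that the term $s/r^2$ cannot be dropped from $\eps$ in Theorem~\ref{MainTheorem}.

\subsection{The Multiplicity Exponent.}
Fix $s,d>0$ and $m\ge1$, with $\sigma$ and $\alpha$ as in Theorem~\ref{MultiplicityTheorem}. Let $J$ be the $m\times m$ lower shift, and let $K_0=(I-J)^{-\alpha}$. Then
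\[
\ip{K_0v}{v}=\frac1{2\pi}\int_0^{2\pi}(1-e^{\ii t})^{-\alpha}\Big|\sum_jv_je^{\ii jt}\Big|^2dt~.
\]
The symbol has argument at most $\pi\alpha/2$ in modulus. So $\Re K_0$ is positive definite, and
\[
K_0=Y^{-1}(I+\ii S)Y^{-1}\quad,\quad Y=(\Re K_0)^{-1/2}\quad,\quad S=S^*\quad,\quad\|S\|\le\sigma~.
\]
The sum of the entries of $K_0$ is the coefficient of $z^{m-1}$ in $(1-z)^{-\alpha-2}$. Testing on the constant vector therefore gives
\[
\|\Re K_0\|\ge\prod_{j=2}^m\Big(1+\frac\alpha j\Big)\ge\prod_{j=2}^m\Big(1+\frac1j\Big)^\alpha=\Big(\frac{m+1}2\Big)^\alpha~.
\]
Choose an invertible Hermitian $S_1$ close to $S$, with $\|S_1\|\le\sigma$. The spectral radius of $K_1=Y^{-1}(I+\ii S_1)Y^{-1}$ is then as close to $1$ as we wish. Put $M=sS_1^{-1}$, so that $\|M^{-1}\|\le1/d$.

For $\eta>0$, define on $\CC^m\oplus\CC^m$
\[
F(v,w)=w-\eta Yv\quad,\quad H=F^*MF\quad,\quad R(v,w)=(0,w)~.
\]
The kernel of $H$ consists of the vectors $(v,\eta Yv)$, and has dimension $m$. The other eigenvalues are those of $MFF^*$, and they have modulus at least $d$ because $FF^*\ge I$. Adding a one-dimensional summand on which $H=d$ and $R=0$ makes the gap exactly $d$. If $v$ is a top eigenvector of $\Re K_0$, then $\psi=(v,\eta Yv)$ has $\delta(\psi)^2\le\eta^2/\|\Re K_0\|$.

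As $\eta\to0$, exactly $m$ eigenvalues $z$ of $A$ tend to $0$, and the others stay away from $0$. Eliminating $w$ shows that each of these $m$ eigenvalues satisfies
\[
zv=\eta^2(\ii s-z)\,YM(M+\ii s-z)^{-1}Yv=\ii s\eta^2\big(K_1^{-1}+O(|z|)\big)v
\]
for some $v\ne0$. Hence $z/(\ii s\eta^2)$ approaches $\Spec(K_1^{-1})$. Letting $\eta\to0$ and then $S_1\to S$, we obtain examples with arbitrarily small $\delta(\psi)$ in which
\[
\dist(0,\Spec(A))\ge(m/2)^\alpha\,s\,\delta(\psi)^2~.
\]
So the exponent in~\eqref{MultValue} is optimal for every value of $s/d$. In particular, $D$ cannot simply be replaced by $\delta(\psi)$ in~\eqref{DOBound}, however small the fixed ratio $s/d$ is.

\section{Concluding Remarks}\label{Conclusions}

We have shown that the complex shift of~\cite{OR23,DO24} detects an eigenvector near $W$ whenever $N\delta^2<1/16$, however closely the $N$ eigenvalues within $s$ of $\lambda$ are spaced. The leading term $Ns\,\delta^2$ is optimal, and so is the power of the multiplicity that replaces $N$ when a gap is available. We have not optimized the lower-order constants in Theorem~\ref{MainTheorem}, or the constant in Theorem~\ref{MultiplicityTheorem}. The threshold for $sD/d$ below which a bound of order $sD^2$ holds lies between $1/2$ and $3$, and we do not know its value. Our extremal examples are matrices, so better bounds may hold for particular differential operators.

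\end{document}
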